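\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\KL}{KL}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Multilevel FastGCN: Optimal Sampling Cost in Depth and Accuracy for Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FastGCN method of Chen, Ma, and Xiao estimates the loss of a graph convolutional network by sampling vertices layer by layer. Their main theorem states that the estimate converges with probability one. It gives no rate, and the estimator can require $\eps^{-4}$ entries of the adjacency matrix to reach error $\eps$. Recent results on nested expectations give $O(\eps^{-2}\log^{2M}(1/\eps))$ for a fixed number $M$ of Lipschitz layers. We construct a layerwise estimator that is again strongly consistent and that reads $O(M^2\eps^{-2}\log^2(M/\eps))$ entries. The bound holds for square-integrable kernels of operator norm at most one and nonexpansive layers of any width. We also prove that every adaptive algorithm needs $\Omega(M^2\eps^{-2}\log^2(1/\eps))$ entries in the worst case, already for networks of width one on dense undirected graphs. The estimator is therefore optimal up to a constant, jointly in depth and accuracy, whenever $M$ is at most polynomial in $1/\eps$. For bounded smooth layers on dense graphs, the optimal cost is $\Theta(M^2\eps^{-2})$ at every depth.
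\end{abstract}

\section{Introduction}

Many graphs used in machine learning are too large to traverse each time a model is evaluated. This is a particular difficulty for the graph convolutional network (GCN) of \citet{kipf}, whose layers are
\[
H^{(l+1)}=\sigma(\hat{A}H^{(l)}W^{(l)}),\qquad l=0,\ldots,M-1.
\]
Here the rows of $H^{(l)}$ are vertex embeddings, $\hat A$ is a normalized adjacency matrix, $W^{(l)}$ holds the weights, and $\sigma$ is the activation. On a dense graph, the loss at a single vertex can depend on almost all of $\hat A$.

\citet{fastgcn} regard each layer as an integral over vertices and replace that integral by an average over $t_l$ samples. All vertices of the next layer share these samples. Theorem~1 of their paper asserts that, for continuous activation and loss, the resulting FastGCN estimator converges almost surely to the true loss as the sample sizes grow. It leaves open what a given accuracy costs.

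Two obstacles stand in the way of a good answer. The first is that FastGCN connects every sampled vertex to every sampled vertex of the preceding layer. Error $\eps$ takes about $\eps^{-2}$ vertices per layer, and hence about $\eps^{-4}$ matrix entries. The second is that the usual remedy, recursive multilevel Monte Carlo, gives up the sharing of samples. Its overhead is then multiplied from one layer to the next.

We overcome both obstacles by representing each layer as one list of vertices with signed weights. A vertex of the next layer reads a random part of the list. Most vertices read very little of it, and a few read much more and supply corrections. The noise made by such a reading is governed by the total absolute weight of the list, which we show stays bounded at every depth. As a result, the squared errors of the layers add up without amplification.

The new estimator converges almost surely for continuous layers and bounded data (Theorem~\ref{thm:consistent}). For nonexpansive layers, its mean squared error is $O(M/t)$ with $O(t)$ vertices and $O(t\log^2t)$ entries per layer (Theorem~\ref{thm:rate}). Smoothness removes the logarithms (Theorem~\ref{thm:smooth}). A lower bound for arbitrary algorithms shows that the resulting factors $M^2$, $\eps^{-2}$, and $\log^2(1/\eps)$ are necessary simultaneously (Theorem~\ref{thm:lower}).

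\section{Related Work}

Neighbor sampling \citep{sage} and layer sampling \citep{fastgcn} have been refined by control variates \citep{vrgcn} and by sampling distributions that depend on the layer \citep{asgcn,ladies}. \citet{chenluss} study optimization with consistent gradient estimators, taking a tail bound as an assumption. \citet{keriven} give convergence rates for GCNs on large random graphs. \citet{sato} show that neighbor sampling approximates the embedding of one vertex with $O(\eps^{-2M})$ queries, up to logarithms, and prove optimality for one layer.

For a bounded kernel, the GCN loss is a repeatedly nested expectation, and the best upper bounds we know of come from that literature. They rest on multilevel Monte Carlo \citep{heinrich,giles08} with antithetic differences \citep{bujok,giles15}. \citet{syed} obtain cost $O(\eps^{-2})$ for smooth functions at fixed depth, and point out that their cost grows exponentially with the depth. \citet{sun} give derandomized and quantum versions. For Lipschitz functions and $T$ stages, \citet{sen} prove the bound $O(\eps^{-2}\log^{2T-2}(1/\eps))$; a GCN has $T=M+1$. These methods need only conditional samples. We use in addition that the kernel can be evaluated at any pair of vertices, which makes sharing possible.

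Several of our ingredients have precedents. The antithetic difference is taken from the works above. Shared samples underlie the random Bellman operator \citep{rust} and the stochastic mesh \citep{mesh}, whose steps, like those of FastGCN, cost the square of the sample size. \citet{paris} avoid a quadratic cost in particle smoothing by subsampling, and \citet{szpruch} pass multilevel particle approximations from one iteration to the next. Our contribution to the upper bound is the resampling of a signed multilevel list between nonlinear layers, with a mass bound that is uniform in depth.

For a single nested expectation, \citet{nguyen} proves lower bounds against adaptive sampling by perturbing a distribution at many scales at once, and credits that technique to preprints of Dewasurendra. Our Lemma~\ref{lem:info} is an argument of the same kind, and we claim no priority for logarithmic lower bounds with one nesting. The new part is a graph on which every layer adds the same hard quantity to the output, so that the depth and the logarithm multiply.

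\section{Estimation and Inference through Multilevel Sampling}\label{sec:sampling}

We adopt the integral formulation of \citet{fastgcn}. Let $(V,P)$ be a probability space of vertices, let $A$ be a measurable kernel, and put $(\cA x)(v)=\int A(v,u)x(u)\,dP(u)$. A finite graph corresponds to uniform $P$ and $A=|V|\hat A$. Absorb the weights into the layer maps
\[
F_l(z)=\sigma(z)W^{(l)}\quad(1\le l<M),\qquad F_M(z)=g(\sigma(z)),
\]
where $g$ is the loss at a vertex. With input features $h^{(0)}$, the network and its loss are
\begin{equation}\label{eqn:net}
x^{(0)}=h^{(0)}W^{(0)},\qquad x^{(l)}(v)=F_l\big((\cA x^{(l-1)})(v)\big),\qquad L=\int x^{(M)}\,dP.
\end{equation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(P)$ and its operator norm.

Vertices are drawn from a probability measure $dQ=q\,dP$ with a known density satisfying
\begin{equation}\label{eqn:q}
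\max\{1,b(u)^2\}\le\kappa^2q(u),\qquad\text{where}\quad b(u)^2=\int A(v,u)^2\,dP(v).
\end{equation}
Necessarily $\kappa\ge1$. If $|A|\le\kappa$, the choice $q=1$ works. For any square-integrable kernel, $q\propto\max\{1,b^2\}$ works with $\kappa^2\le1+\iint A^2\,dP\,dP$. This second choice is the importance distribution of FastGCN, bounded away from zero.

A \emph{list} $\nu$ is a finite family of pairs $(u_i,w_i)$, each made of a vertex and a vector weight. Pairs of weight zero are discarded. The transform and the \emph{mass} of a list are
\[
(\cA\nu)(v)=\sum_iA(v,u_i)w_i,\qquad S(\nu)=\sum_i\sqrt{q(u_i)}\,|w_i|.
\]
To \emph{probe} $\nu$ at a vertex $v$, draw an index $i$ with probability $p_i=\sqrt{q(u_i)}\,|w_i|/S(\nu)$ and return $A(v,u_i)w_i/p_i$. An empty list returns zero. A probe reads one entry of the kernel and has mean $(\cA\nu)(v)$. Its probabilities imitate the optimal distribution in Theorem~3 of \citet{fastgcn}, which is cheap to use here because only the list is involved.

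Fix $J\ge1$ and set
\begin{equation}\label{eqn:sizes}
t=2^J,\qquad m_j=2^j\lceil64\kappa^2\rceil,\qquad n_0=t,\qquad n_j=2^{J-j}\min\{j^2,J\}\quad(1\le j\le J).
\end{equation}
In layer $l$, let $Z_k(v)$ denote an average of $k$ independent probes of the preceding list at $v$. Define
\begin{equation}\label{eqn:delta}
\Delta_0(v)=F_l(Z_{m_0}(v)),\qquad
\Delta_j(v)=F_l\Big(\frac{Z'+Z''}{2}\Big)-\frac{F_l(Z')+F_l(Z'')}{2}\quad(j\ge1),
\end{equation}
where $Z'$ and $Z''$ are independent copies of $Z_{m_{j-1}}(v)$ for that list. Thus $\Delta_j(v)$ costs $m_j$ probes. Algorithm~\ref{algo} uses these quantities as the weights of the next list.

\begin{algorithm}[ht]
\caption{Multilevel FastGCN}\label{algo}
\begin{algorithmic}[1]
\State Draw $t$ iid vertices $u\sim Q$ and let $\nu_0$ consist of the pairs $\big(u,\,x^{(0)}(u)/(t\,q(u))\big)$
\For{$l=1,\ldots,M$}
\State Start with an empty list $\nu_l$
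\For{$j=0,\ldots,J$, repeating $n_j$ times independently,}
\State Draw $v\sim Q$ and compute $\Delta_j(v)$ from fresh probes of $\nu_{l-1}$
\State Append $\big(v,\,\Delta_j(v)/(n_j\,q(v))\big)$ to $\nu_l$
\EndFor
\EndFor
\State \Return $\hat L_t$, the sum of the weights in $\nu_M$
\end{algorithmic}
\end{algorithm}

Since $\sum_{j\ge1}j^22^{-j}=6$, each layer uses
\begin{equation}\label{eqn:cost}
\sum_jn_j\le7t\ \text{ vertices}\qquad\text{and}\qquad\sum_jn_jm_j\le65\kappa^2t\,(1+J^2)\ \text{ entries}.
\end{equation}
With an alias table for each list, the remaining work is a constant number of vector operations per probe and at most three evaluations of $F_l$ per vertex.

Our first result says that this nearly linear number of entries suffices for strong consistency. The theorem of \citet{fastgcn} names no integrability condition, although the law of large numbers in its proof requires one. We assume bounded data, as holds on every finite graph. All preactivations $(\cA x^{(l)})(v)$ then lie in some closed ball. By \emph{clipping} we mean composing each $F_l$ with the projection onto such a ball, which leaves~\eqref{eqn:net} unchanged. Proofs are in the appendices.

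\begin{theorem}\label{thm:consistent}
Suppose that $\sigma$ and $g$ are continuous, $h^{(0)}$ is bounded, and $|A|\le\kappa$. Run Algorithm~\ref{algo} with $q=1$ and clipped layer maps. Then $\hat L_t\to L$ with probability one as $t=2^J\to\infty$, however the runs for different $J$ are coupled.
\end{theorem}

\subsection{Error Control}

For a rate, we replace continuity by a Lipschitz condition. Boundedness and clipping are no longer needed.

\begin{assumption}\label{ass}
Condition~\eqref{eqn:q} holds, $\|\cA\|\le1$, every $F_l$ is $1$-Lipschitz, and $\|x^{(l)}\|\le B$ for $0\le l\le M$.
\end{assumption}

The symmetric normalization of \citet{kipf} has $\|\cA\|=1$. For a ReLU network with weights of spectral norm at most one and a $1$-Lipschitz loss, one may take $B=\|h^{(0)}\|+|g(0)|$.

To treat the loss like any other layer, let $\cA_l=\cA$ for $l<M$, and let $\cA_M$ be the transform with kernel identically one. Then $\cA_Mx^{(M)}=L$ and $\cA_M\nu_M=\hat L_t$. We track the error and the mass,
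\[
e_l^2=\mean\|\cA_l\nu_l-\cA_lx^{(l)}\|^2,\qquad s_l^2=\mean S(\nu_l)^2 .
\]
The next proposition describes the effect of one layer on them.

\begin{proposition}\label{prop:step}
Under Assumption~\ref{ass}, fix $l\ge1$ and let $D_j^2=\int\mean|\Delta_j(v)|^2\,dP(v)$ in layer $l$. For any positive integers $n_j$,
\begin{gather}
e_l^2\le e_{l-1}^2+\frac{\kappa^2s_{l-1}^2}{m_J}+\kappa^2\sum_{j=0}^J\frac{D_j^2}{n_j},
\qquad s_l\le\sum_{j=0}^JD_j,\label{eqn:step}\\
D_0\le B+\Big(e_{l-1}^2+\frac{\kappa^2s_{l-1}^2}{m_0}\Big)^{1/2},
\qquad D_j^2\le\frac{\kappa^2s_{l-1}^2}{m_j}\quad(j\ge1).\label{eqn:D}
\end{gather}
\end{proposition}

The old error enters~\eqref{eqn:step} with coefficient one. Moreover, the $D_j$ decay geometrically, and our choice of $m_0$ makes the recursion for the mass a contraction. These two facts yield the main upper bound.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass}, if $t=2^J\ge7\kappa^2M$, then $e_l^2\le(6l+1)\kappa^2B^2/t$ for all $l\le M$. In particular,
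\[
\mean(\hat L_t-L)^2\le\frac{7\kappa^2B^2M}{t},
\]
and $|\hat L_t-L|=o\big(t^{-1/2}(\log t)^{1/2+\delta}\big)$ with probability one for every $\delta>0$. For $0<\eps\le1$, root mean squared error $\eps B$ is reached with
\[
O\Big(\frac{\kappa^4M^2}{\eps^2}\log^2\frac{2\kappa M}{\eps}\Big)
\]
entries, where the implied constant is absolute.
\end{theorem}

Arbitrary Lipschitz constants are covered by rescaling. Suppose that $F_l$ is $\rho_l$-Lipschitz with $\rho_l>0$, and put $\gamma_l=\rho_{l+1}\cdots\rho_M$. The maps $z\mapsto\gamma_lF_l(z/\gamma_{l-1})$, with input $\gamma_0x^{(0)}$, are $1$-Lipschitz and give the same $L$ and $\hat L_t$. The theorem then holds with $B=\max_l\gamma_l\|x^{(l)}\|$. An operator norm $\|\cA\|>1$ can likewise be absorbed into the layer maps.

When the layers are smooth, the corrections are smaller and fewer of them are needed.

\begin{theorem}\label{thm:smooth}
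Let Assumption~\ref{ass} hold with $q=1$. Suppose also that $|A|\le\kappa$, $|x^{(0)}|\le B$, and $|F_l|\le B$ everywhere, and that each $F_l$ has a $\beta$-Lipschitz derivative. With $n_j=\lceil2^{-3j/2}t\rceil$ in place of the choice in~\eqref{eqn:sizes}, Algorithm~\ref{algo} reads at most $390\kappa^2Mt$ entries and satisfies
\[
\mean(\hat L_t-L)^2\le\frac{(3+\beta^2B^2)\kappa^2B^2M}{t}.
\]
\end{theorem}

In Theorems~\ref{thm:rate} and~\ref{thm:smooth}, the maps $F_l$ may also depend measurably on the vertex, for instance through its label. The proofs are unchanged.

\subsection{Inference}

The lists also serve vertices that were never sampled. For a new vertex $v$, the quantity $(\cA\nu_{M-1})(v)$ estimates the last preactivation from at most $7t$ entries. By Theorem~\ref{thm:rate}, its mean squared error, averaged over $v\sim P$, is at most $7\kappa^2B^2M/t$.

\subsection{Comparison with FastGCN}

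FastGCN evaluates the kernel on $\sum_lt_lt_{l+1}$ pairs, and a better analysis cannot bring this below order $\eps^{-4}$. Take $V=[0,1]$ with uniform $P$, and $A(v,u)=a(v)a(u)$, where $a$ equals $1/2$ and $1$ on the two halves of $V$. Use ReLU, unit features and weights, and $g(h)=h$. The estimator in Theorem~1 of \citet{fastgcn} is then a product of $M+1$ independent sample means of $a$ or $a^2$. These have relative variances at least $1/(9t_l)$, so the mean squared error is at least $(L^2/9)\sum_l1/t_l$. At fixed depth, every $t_l$ must therefore be $\Omega(\eps^{-2})$. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\caption{Entries needed for error $\eps$, for bounded kernels and nonexpansive layers.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Method & Entries & Depth\\
\hline
FastGCN \citep{fastgcn} & $\Omega(\eps^{-4})$ & fixed\\
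Nested multilevel Monte Carlo \citep{sen} & $O(\eps^{-2}\log^{2M}(1/\eps))$ & fixed\\
Algorithm~\ref{algo} (Theorem~\ref{thm:rate}) & $O(M^2\eps^{-2}\log^2(M/\eps))$ & arbitrary\\
Every algorithm (Theorem~\ref{thm:lower}) & $\Omega(M^2\eps^{-2}\log^2(1/\eps))$ & arbitrary\\
\hline
\end{tabular}
\end{table}

The gain concerns large dense graphs. For a $d$-regular graph, $\kappa^2$ is of order $|V|/d$, so our bound offers nothing at bounded degree.

\section{Lower Bounds}

We now show that the cost cannot be reduced, even for the standard GCN on an unweighted graph. Consider finite undirected graphs with a loop at every vertex and all degrees at least $|V|/4$, a loop counting once. Let $\hat A(v,u)=(\deg v\,\deg u)^{-1/2}$ on edges and zero elsewhere. Then $|A|\le4$ and $\|\cA\|=1$.

Let $\mathcal C_M$ be the class of networks of depth $M$ on these graphs that satisfy Assumption~\ref{ass} with $q=1$, $\kappa=4$, and $B=2$. Let $\mathcal C_M^{\rm sm}$ be the subclass that also satisfies the hypotheses of Theorem~\ref{thm:smooth} with $\beta=1600$.

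An algorithm is given the layer maps, the features, and the degrees at no charge. It may query entries of $\hat A$ adaptively and at random. On every instance of the class, it must return a number within $\eps$ of $L$ with probability at least $3/4$. Denote by $N(M,\eps)$ and $N^{\rm sm}(M,\eps)$ the infimum of the worst-case expected number of queries for the two classes.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, for all $M\ge1$ and $0<\eps\le10^{-5}$,
\begin{gather*}
c\,\frac{M^2}{\eps^2}\log^2\frac1\eps\ \le\ N(M,\eps)\ \le\ C\,\frac{M^2}{\eps^2}\log^2\frac M\eps,\\
c\,\frac{M^2}{\eps^2}\ \le\ N^{\rm sm}(M,\eps)\ \le\ C\,\frac{M^2}{\eps^2}.
\end{gather*}
The lower bounds hold for networks of width one with $h^{(0)}=1$, $W^{(l)}=1$, and $g(h)=h$.
\end{theorem}

For $M\le\eps^{-a}$ with any fixed $a$, the first line gives $N(M,\eps)=\Theta(M^2\eps^{-2}\log^2(1/\eps))$. The theorem remains true if the algorithm may also request a uniformly random neighbor. On these graphs, rejection sampling simulates such a request with at most four entry queries on average.

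In the hard instances, half of the vertices carry a hidden parameter that determines how their edges split between two groups. The parameter has about $\log(1/\eps)$ digits. We perturb the law of every digit in a way that preserves its mean. All the digits together then reveal, up to a constant, no more information per query than a single digit does, while their effects on the activation add up. The leading eigenvector of $\hat A$ accumulates this effect over the $M$ layers.

The activation in this construction is designed for the purpose, and in the Lipschitz case it depends on $\eps$. For ReLU itself, a simpler argument shows that Theorem~\ref{thm:rate} is optimal up to its logarithms.

\begin{proposition}\label{prop:relu}
Take ReLU, width one, unit features and weights, and $g(h)=h$. Consider finite symmetric kernels with values in $\{0,2\}$ and $\|\cA\|\le1$, accessed only through their entries. For $\eps\le1/32$, estimating $L$ within $\eps$ with probability $3/4$ takes $\Omega(M^2\eps^{-2})$ expected queries in the worst case.
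\end{proposition}

\section{Conclusions}

We have strengthened the consistency theorem for layerwise sampling to a determination of its optimal cost. Sharing a signed multilevel list among the vertices of a layer makes the cost quadratic in the depth and leaves two logarithmic factors, however many layers there are. Neither feature can be improved in the worst case.

Some questions remain. For Lipschitz layers and depth superpolynomial in $1/\eps$, our bounds differ by a factor of order $(\log M/\log(1/\eps))^2$. We have not determined the best dependence on $\kappa$, or the exact logarithmic factor for ReLU. Our results are theoretical and concern the loss and the embeddings; we make no claim about gradients or practical training time.

\appendix
\section{Proofs of the Upper Bounds}

We begin with facts used in all the proofs. Fix a layer $l\ge1$. Let $\mean'$ denote expectation conditional on the preceding lists, and put $S=S(\nu_{l-1})$. Write $\mathcal E_l=\|\cA_l\nu_l-\cA_lx^{(l)}\|$, so that $e_l^2=\mean\mathcal E_l^2$.

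By~\eqref{eqn:q}, a single probe $Y(v)$ satisfies
\[
\int\mean'|Y(v)|^2\,dP(v)=\sum_i\frac{b(u_i)^2|w_i|^2}{p_i}\le\kappa^2S\sum_i\sqrt{q(u_i)}\,|w_i|=\kappa^2S^2.
\]
The probes are conditionally independent with mean $\cA\nu_{l-1}$. Hence
\begin{equation}\label{eqn:probe}
\int\mean'|Z_k-\cA\nu_{l-1}|^2\,dP\le\frac{\kappa^2S^2}{k},\qquad
\int\mean'|Z_k-\cA x^{(l-1)}|^2\,dP\le\mathcal E_{l-1}^2+\frac{\kappa^2S^2}{k}.
\end{equation}

In~\eqref{eqn:delta}, the average $(Z'+Z'')/2$ has the conditional law of $Z_{m_j}(v)$. The means therefore telescope:
\[
\sum_{j=0}^J\mean'\Delta_j(v)=\mean'F_l(Z_{m_J}(v))=:\bar x(v).
\]
Let $A_l$ be the kernel of $\cA_l$, and let $v_{ji}$ be the vertices drawn at level $j$. Then
\begin{equation}\label{eqn:decomp}
\cA_l\nu_l=\sum_{j=0}^J\frac1{n_j}\sum_{i=1}^{n_j}\frac{A_l(\cdot,v_{ji})\,\Delta_j(v_{ji})}{q(v_{ji})}=\cA_l\bar x+T_l,
\end{equation}
where, conditionally, $T_l$ is a sum of independent centered elements of $L^2(P)$. Note that~\eqref{eqn:q} gives $\|A_l(\cdot,v)\|^2\le\kappa^2q(v)$ for every $l$, including $l=M$. For the input layer, $\cA\nu_0$ is an average of $t$ iid unbiased terms with second moment $\int b^2|x^{(0)}|^2q^{-1}\,dP$. Thus
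\begin{equation}\label{eqn:base}
e_0^2\le\kappa^2\|x^{(0)}\|^2/t.
\end{equation}

Finally, let $X_i$ be independent centered elements of a Hilbert space with $\|X_i\|\le c_i$. Expanding the fourth power and dropping the terms of mean zero gives
\begin{equation}\label{eqn:fourth}
\mean\Big\|\sum_iX_i\Big\|^4=\sum_i\mean\|X_i\|^4+\sum_{i\ne k}\mean\big[\|X_i\|^2\|X_k\|^2+2\langle X_i,X_k\rangle^2\big]\le3\Big(\sum_ic_i^2\Big)^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
The clipped maps are bounded and uniformly continuous. Let $G$ bound them and $|x^{(0)}|$. For each $\delta>0$ there is a constant $K_\delta$ such that $|F_l(z)-F_l(z')|\le\delta+K_\delta|z-z'|$ for all $l,z,z'$. Also $|\Delta_0|\le G$ and $|\Delta_j|\le2G$, so every list has mass at most $(2J+1)G$.

A centered term of level $j$ in~\eqref{eqn:decomp} has norm at most $4\kappa G/n_j$. Splitting the levels at $j=J/2$ shows that $\sum_j1/n_j=O(1/J)$. By~\eqref{eqn:fourth}, $\mean\|T_l\|^4=O(J^{-2})$. This is summable in $J$, so $\|T_l\|\to0$ almost surely under any coupling. Likewise, \eqref{eqn:base} gives $\mathcal E_0\to0$ almost surely.

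Since $\|\cA_l\|\le\kappa$, equations~\eqref{eqn:probe} and~\eqref{eqn:decomp} yield
\[
\mathcal E_l\le\kappa\|\bar x-x^{(l)}\|+\|T_l\|\le\kappa\delta+\kappa K_\delta\Big(\mathcal E_{l-1}+\frac{\kappa(2J+1)G}{\sqrt{m_J}}\Big)+\|T_l\|.
\]
If $\mathcal E_{l-1}\to0$ almost surely, then almost surely $\limsup_J\mathcal E_l\le\kappa\delta$ for every $\delta>0$. By induction, $\mathcal E_M=|\hat L_t-L|\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
As $T_l$ is conditionally centered, $\mean'\mathcal E_l^2=\|\cA_l(\bar x-x^{(l)})\|^2+\mean'\|T_l\|^2$. For the first term, use in turn $\|\cA_l\|\le1$, Jensen's inequality, the Lipschitz condition, and~\eqref{eqn:probe}:
\[
\|\cA_l(\bar x-x^{(l)})\|^2\le\int\mean'|Z_{m_J}-\cA x^{(l-1)}|^2\,dP\le\mathcal E_{l-1}^2+\frac{\kappa^2S^2}{m_J}.
\]
For the second term, conditional independence gives
\[
\mean'\|T_l\|^2\le\sum_j\frac1{n_j}\int\frac{\|A_l(\cdot,v)\|^2\,\mean'|\Delta_j(v)|^2}{q(v)^2}\,dQ(v)\le\kappa^2\sum_j\frac1{n_j}\int\mean'|\Delta_j|^2\,dP.
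\]
Taking expectations proves the bound on $e_l$.

The mass is $S(\nu_l)=\sum_jn_j^{-1}\sum_i|\Delta_j(v_{ji})|/\sqrt{q(v_{ji})}$. Because $v_{ji}\sim Q$, the variable $|\Delta_j(v_{ji})|/\sqrt{q(v_{ji})}$ has second moment $D_j^2$. Minkowski's inequality gives $s_l\le\sum_jD_j$.

The bound on $D_0$ follows from $|\Delta_0|\le|x^{(l)}|+|Z_{m_0}-\cA x^{(l-1)}|$ and~\eqref{eqn:probe}. For $j\ge1$, the Lipschitz condition gives $|\Delta_j|\le|Z'-Z''|/2$. By~\eqref{eqn:probe},
\[
D_j^2\le\frac14\cdot\frac{2\kappa^2s_{l-1}^2}{m_{j-1}}=\frac{\kappa^2s_{l-1}^2}{m_j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We show by induction that
\[
s_l\le4B\qquad\text{and}\qquad e_l^2\le(6l+1)\kappa^2B^2/t.
\]
For $l=0$, Minkowski's inequality gives $s_0\le\|x^{(0)}\|\le B$, and~\eqref{eqn:base} bounds $e_0$.

Assume the claim for $l-1$. Then $e_{l-1}\le B$, because $t\ge7\kappa^2M$. Also $\kappa^2s_{l-1}^2/m_j\le2^{-j}B^2/4$. From~\eqref{eqn:D},
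\[
D_0\le\big(1+\sqrt{5}/2\big)B\le2.12B,\qquad D_j\le2^{-j/2}B/2\quad(j\ge1).
\]
Since $\sum_{j\ge1}2^{-j/2}<2.42$, we obtain $s_l\le(2.12+1.21)B\le4B$. Next,
\[
\sum_{j=1}^J\frac{D_j^2}{n_j}\le\frac{B^2}{4t}\sum_{j=1}^J\Big(\frac1{j^2}+\frac1J\Big)\le\frac{3B^2}{4t}.
\]
As $\kappa\ge1$ and $D_0^2\le9B^2/2$, inequality~\eqref{eqn:step} gives
\[
e_l^2\le e_{l-1}^2+\Big(\frac14+\frac92+\frac34\Big)\frac{\kappa^2B^2}{t}\le e_{l-1}^2+\frac{6\kappa^2B^2}{t}.
\]
This completes the induction. The case $l=M$ bounds the mean squared error.

It follows that $\sum_J2^JJ^{-1-2\delta}(\hat L_{2^J}-L)^2$, summed over the admissible $J$, has finite expectation. Its terms therefore tend to zero almost surely. For the cost, take the least power of two $t\ge7\kappa^2M/\eps^2$ and multiply the entry count in~\eqref{eqn:cost} by $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Every probe now has norm at most $\kappa S$. Hence $Z'-Z''$ is conditionally a sum of $m_{j-1}$ independent centered vectors of norm at most $2\kappa S/m_{j-1}$. By~\eqref{eqn:fourth}, at every vertex,
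\[
\mean'|Z'-Z''|^4\le3\Big(\frac{8\kappa^2S^2}{m_j}\Big)^2\le\frac{4^{-j}S^4}{16}.
\]
We claim that $\mean S(\nu_l)^4\le(4B)^4$ for all $l$. This is clear for $l=0$. If it holds for $l-1$, then $\mean|Z'-Z''|^4\le16B^44^{-j}$ in layer $l$. From $|\Delta_j|\le|Z'-Z''|/2$ we get $(\mean|\Delta_j|^4)^{1/4}\le2^{-j/2}B$ for $j\ge1$, while $|\Delta_0|\le B$. Minkowski's inequality gives $(\mean S(\nu_l)^4)^{1/4}\le3.42B$, which proves the claim.

In a Taylor expansion about $(Z'+Z'')/2$, the linear terms of $\Delta_j$ cancel, so $|\Delta_j|\le\beta|Z'-Z''|^2/8$. Therefore $D_j^2\le\beta^2B^44^{-j}/4$ for $j\ge1$, and
\[
\sum_{j=0}^J\frac{D_j^2}{n_j}\le\frac{B^2}t+\frac{\beta^2B^4}{4t}\sum_{j\ge1}2^{-j/2}\le\frac{(1+\beta^2B^2)B^2}{t}.
\]
By~\eqref{eqn:step} and $s_{l-1}\le4B$, each layer increases $e_l^2$ by at most $(5/4+\beta^2B^2)\kappa^2B^2/t$. Together with~\eqref{eqn:base}, this gives the error bound. The number of entries per layer is at most $m_0\sum_{j=0}^J(2^{-j/2}t+2^j)\le6m_0t\le390\kappa^2t$.
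\end{proof}

\section{Proofs of the Lower Bounds}

The auxiliary symbols in this appendix are independent of those in Appendix~A. Fix $M\ge1$ and $\eps\le10^{-5}$. Let $K\ge1$ be any integer with $4^K\eps\le1/9600$, and set
\[
\theta=\frac{3240\,\eps}{MK},\qquad\eta=\frac{12\,\eps}{M},\qquad\rho=\frac{4^{-K}}{400}.
\]
Then $4^K\theta\le1/2$ and $2M\eta\le\rho$.

\subsection{Two Distributions}

Let $\Gamma\subset(-1/3,1/3)$ consist of the numbers $\mu=\sum_{k=1}^K4^{-k}\xi_k$ with digits $\xi_k\in\{-1,0,1\}$. Two digit strings that first differ at position $k$ give numbers at distance at least $4^{-k}/3$. In particular, $\mu$ determines its digits. Define on $\Gamma$
\[
\psi_k=\xi_k^2-\frac23,\qquad\Psi=\sum_{k=1}^K4^k\psi_k,\qquad f=\frac1{60}\sum_{k=1}^K4^{-k}\psi_k.
\]
The function $f$ is even, $|f|\le1/270$, and $|f(\mu)-f(\mu')|\le|\mu-\mu'|/15$.

Let $\pi_0$ be uniform on $\Gamma$. Under $\pi_0$ the $\psi_k$ are independent, with mean zero and variance $2/9$. Since $|\theta\Psi|\le4^K\theta\le1/2$, the measure $\pi_1=(1+\theta\Psi)\pi_0$ is also a probability measure. Writing $\eta_i=\int f\,d\pi_i$, we have
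\[
\eta_0=0,\qquad\eta_1=\frac{\theta K}{60}\cdot\frac29=\eta.
\]
Under hypothesis $i\in\{0,1\}$, draw $\mu_1,\ldots,\mu_n$ independently from $\pi_i$. Given these, draw an $n\times n$ matrix $X$ of independent signs, where $X_{vu}$ has mean $\mu_v$.

\begin{lemma}\label{lem:info}
Suppose that an adaptive algorithm reveals $N$ entries of $X$ in expectation under hypothesis $0$. Let $\mathbb P_i$ be the law of its transcript, including its random seed, under hypothesis $i$. Then $\KL(\mathbb P_0\,\|\,\mathbb P_1)\le6000\,\theta^2N$.
\end{lemma}

\begin{proof}
We may assume that no entry is queried twice, so that there are at most $n^2$ steps. All expectations are under hypothesis $0$. Let $\mathcal T$ be the transcript and $\tau_v$ the number of entries revealed in row $v$. Put $\ell_v(\mu)=\prod_u(1+\mu X_{vu})$, the product running over those entries.

Given the seed and $\mu_1,\ldots,\mu_n$, the probability of a transcript is $\prod_v\ell_v(\mu_v)$ times a factor that does not involve the $\mu_v$. Hence the $\mu_v$ are independent given $\mathcal T$, with laws proportional to $\ell_v\pi_0$, and
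\[
\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_v(1+\theta U_v),\qquad U_v=\mean[\Psi(\mu_v)\mid\mathcal T].
\]
We have $\mean U_v=0$ and $|\theta U_v|\le1/2$. As $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
\begin{equation}\label{eqn:kl}
\KL(\mathbb P_0\,\|\,\mathbb P_1)\le\theta^2\sum_v\mean U_v^2.
\end{equation}

Fix $v$. Let $y=\log\ell_v$ and $\Lambda=|y'(\mu_v)|+\sqrt{\tau_v}$. On $[-1/3,1/3]$ we have $|y''|\le9\tau_v/4\le9\Lambda^2/4$. Fix also $k$, put $r=4^{-k}$, and let $\mu^\circ$ be $\mu_v$ with its $k$th digit set to zero. With $\alpha_\pm=y(\mu^\circ\pm r)-y(\mu^\circ)$,
\begin{equation}\label{eqn:digit}
\mean[\psi_k(\mu_v)\mid\mathcal T,\mu^\circ]=\frac13-\frac1{1+e^{\alpha_+}+e^{\alpha_-}}=\frac{e^{\alpha_+}+e^{\alpha_-}-2}{3(1+e^{\alpha_+}+e^{\alpha_-})}.
\end{equation}
Suppose that $r\Lambda\le1$. Every point of $[\mu^\circ-r,\mu^\circ+r]$ is within $2r$ of $\mu_v$, so
\[
|\alpha_\pm|\le r\Lambda+\tfrac92r^2\Lambda^2\le6r\Lambda,\qquad|\alpha_++\alpha_-|\le\tfrac94r^2\Lambda^2.
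\]
Using $|e^\alpha-1-\alpha|\le\alpha^2(1+e^\alpha)/2$, we find that~\eqref{eqn:digit} has absolute value at most $\frac13(\frac94+36)r^2\Lambda^2\le13r^2\Lambda^2$. In every case its absolute value is at most one. Taking expectations given $\mathcal T$ and summing over $k$,
\[
|U_v|\le13\,\mean\Big[\sum_{k=1}^K\min\{4^k,4^{-k}\Lambda^2\}\Bigm|\mathcal T\Big]\le35\,\mean[\Lambda\mid\mathcal T].
\]
The last step holds because the terms with $4^k\le\Lambda$ sum to at most $4\Lambda/3$, and so do the remaining terms.

It remains to bound $\mean\Lambda^2$. Condition on the seed and on $\mu_1,\ldots,\mu_n$. Each newly revealed entry of row $v$ adds $X_{vu}/(1+\mu_vX_{vu})$ to $y'(\mu_v)$. Given the past, this increment has mean zero and variance $1/(1-\mu_v^2)\le9/8$. Orthogonality of martingale increments gives $\mean[y'(\mu_v)^2]\le\frac98\mean\tau_v$. Thus
\[
\mean U_v^2\le35^2\mean\Lambda^2\le35^2\cdot2\cdot\tfrac{17}8\,\mean\tau_v\le6000\,\mean\tau_v.
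\]
Substitution into~\eqref{eqn:kl} proves the lemma.
\end{proof}

\subsection{The Graph and the Activation}

The graph has $4n$ vertices. A set $H$ consists of $2n$ vertices $(v,s)$, with $1\le v\le n$ and $s=\pm1$. Two further sets $C_+$ and $C_-$ consist of vertices $u_+$ and $u_-$, with $1\le u\le n$. Join $(v,s)$ to $u_+$ if $X_{vu}=s$, and to $u_-$ otherwise. Make $C_+$ a clique, and add a loop at every vertex.

The degrees are $n+1$ on $H\cup C_-$ and $2n$ on $C_+$, whatever $X$ is. Hence the graph is of the required kind, and each entry of $\hat A$ is determined by at most one entry of $X$.

Let $c_0=(2+\sqrt2)/4$, $c_1=(2-\sqrt2)/4$, and $c_2=(1+\sqrt2)/2$. We prescribe the activation at finitely many \emph{anchors}:
\[
\sigma(1)=\sigma(c_2)=1,\qquad\sigma(c_0-c_1\mu)=1+f(\mu)\quad(\mu\in\Gamma).
\]

\begin{lemma}\label{lem:sigma}
These values extend to a $1$-Lipschitz function $\sigma:\mathbb R\to[0,2]$ with a $(1/\rho)$-Lipschitz derivative, such that $\sigma(z+\delta)=\sigma(z)+\delta$ whenever $z$ is an anchor and $|\delta|\le\rho$.
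\end{lemma}

\begin{proof}
As $c_0+c_1=1$, the anchors $1$ and $c_2$ are at distance at least $2c_1/3$ from all the others. Any two anchors are at distance at least $c_14^{-K}/3\ge16\rho$. The prescribed values are $\frac12$-Lipschitz, since $1/(15c_1)<1/2$ and $|f|\le1/270<c_1/3$.

Give a function $\sigma_0$ the prescribed values, and slope one within distance $2\rho$ of each anchor. Interpolate linearly across the gaps, and extend by constants at both ends. Between consecutive anchors at distance $d\ge16\rho$, the interpolating slope has absolute value at most $(d/2+4\rho)/(d-4\rho)\le1$. So $\sigma_0$ is $1$-Lipschitz with values in $[0,2]$. The function $\sigma(z)=(2\rho)^{-1}\int_{z-\rho}^{z+\rho}\sigma_0$ has all the stated properties.
\end{proof}

Consider the network $h^{(0)}=\mathbf 1$, $h^{(l+1)}=\sigma(\hat Ah^{(l)})$, $L=\avg h^{(M)}$, where $\avg$ is the average over the vertices. It belongs to $\mathcal C_M$ for every $X$. If $K=1$, then $1/\rho=1600$ and it belongs to $\mathcal C_M^{\rm sm}$.

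\begin{lemma}\label{lem:gap}
Let $n\to\infty$ with the other parameters fixed. With probability tending to one, $L=1+o(1)$ under hypothesis $0$, and $L\ge1+3\eps$ under hypothesis $1$.
\end{lemma}

\begin{proof}
Under hypothesis $i$, Hoeffding's inequality and a union bound show that, with probability tending to one,
\[
\max_v\Big|\frac1n\sum_uX_{vu}-\mu_v\Big|\le n^{-1/4},\qquad\Big|\frac1n\sum_vf(\mu_v)-\eta_i\Big|\le n^{-1/4}.
\]
We work on this event, where all the $o(1)$ terms below are uniform over the vertices. Define three vectors by
\[
\begin{array}{c|ccc}
 & (v,s)\in H & C_- & C_+\\ \hline
z_* & c_0-c_1s\mu_v & 1 & c_2\\
h_* & 1+f(\mu_v) & 1 & 1\\
R & 0 & 1 & 1/\sqrt2
\end{array}
\]
The coordinates of $z_*$ are anchors, and $h_*=\sigma(z_*)$ because $f$ is even. We claim that
\begin{equation}\label{eqn:fixed}
\hat A\mathbf 1=z_*+o(1),\qquad\hat Ah_*=z_*+\eta_iR+o(1).
\end{equation}
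Indeed, $(v,s)$ is adjacent to a fraction $(1+s\mu_v)/2+o(1)$ of $C_+$ and to the complementary fraction of $C_-$. Its row sum is therefore
\[
\frac{1+s\mu_v}{2\sqrt2}+\frac{1-s\mu_v}{2}+o(1)=c_0-c_1s\mu_v+o(1).
\]
The row sums are $1$ on $C_-$ and $1/2+1/\sqrt2+o(1)$ on $C_+$. This proves the first identity. For the second, note that $h_*-\mathbf 1$ is supported on $H$, and that the only edges inside $H$ are loops. Each vertex of $C_\pm$ is adjacent to exactly one of $(v,1)$ and $(v,-1)$ for every $v$. Hence $\hat A(h_*-\mathbf 1)=\eta_iR+o(1)$.

Let $w=\sqrt{\deg/(n+1)}$, so that $1\le w\le\sqrt2$ and $\hat Aw=w$. Since $\hat A$ is nonnegative and $0\le R\le w$, we have $0\le\hat A^kR\le\sqrt2$ coordinatewise for all $k\ge0$. We now show that
\begin{equation}\label{eqn:drift}
h^{(l)}=h_*+\eta_i\sum_{k=0}^{l-2}\hat A^kR+o(1),\qquad1\le l\le M.
\end{equation}
For $l=1$ the sum is empty, and the claim follows from~\eqref{eqn:fixed}. If it holds for some $l<M$, then
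\[
\hat Ah^{(l)}=z_*+\eta_i\sum_{k=0}^{l-1}\hat A^kR+o(1).
\]
Each coordinate differs from its anchor by at most $\sqrt2M\eta+o(1)$, which is less than $\rho$ for large $n$. Lemma~\ref{lem:sigma} then gives~\eqref{eqn:drift} for $l+1$.

We have $\avg h_*=1+\eta_i/2+o(1)$, which settles hypothesis $0$. For hypothesis $1$, the symmetry of $\hat A$ gives, with coordinatewise products,
\[
\avg(\hat A^kR)\ge\frac{\avg(w\,\hat A^kR)}{\sqrt2}=\frac{\avg(wR)}{\sqrt2}\ge\frac{1+1/\sqrt2}{4\sqrt2}\ge\frac14.
\]
Thus $L\ge1+(M+1)\eta/4-o(1)$, which exceeds $1+M\eta/4=1+3\eps$ for large $n$.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds follow from Theorems~\ref{thm:rate} and~\ref{thm:smooth}, applied with root mean squared error $\eps/2$, and Chebyshev's inequality.

For the lower bounds, take an algorithm for the class in question with worst-case expected cost $N$, and run it on the instances above. It reveals at most $N$ entries of $X$ in expectation. By Lemma~\ref{lem:gap}, its output exceeds $1+3\eps/2$ with probability at most $1/4+o(1)$ under hypothesis $0$, and at least $3/4-o(1)$ under hypothesis $1$. Pinsker's inequality gives $\KL(\mathbb P_0\,\|\,\mathbb P_1)\ge1/3$ for large $n$. By Lemma~\ref{lem:info},
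\[
N\ge\frac{1}{18000\,\theta^2}=\frac{M^2K^2}{18000\cdot3240^2\,\eps^2}.
\]
For $\mathcal C_M^{\rm sm}$, take $K=1$. For $\mathcal C_M$, take $K=\lfloor\log_4(1/(9600\eps))\rfloor$. When $\eps\le10^{-5}$, this integer is positive and is at least an absolute constant times $\log(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Let $\delta=8\eps/M\le1/4$. Under hypothesis $i\in\{1,2\}$, draw a graph on $n$ vertices with independent edges of probability $(1-i\delta)/2$, and let $A$ be twice its adjacency matrix. With probability tending to one, all row averages of $A$ are $1-i\delta+o(1)$. On this event, $\|\cA\|\le1$ and $L=(1-i\delta)^M+o(1)$. The two limiting losses differ by at least $M\delta(1-2M\delta)\ge4\eps$.

Suppose that an algorithm has expected cost at most $N$ on admissible kernels. Stop it if it attempts more than $16N$ queries. By Markov's inequality, it still identifies each hypothesis with probability at least $11/16-o(1)$. The laws of its transcript are then at total variation distance at least $3/8-o(1)$.

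One edge indicator has Kullback--Leibler divergence at most $\delta^2/(1-4\delta^2)\le2\delta^2$ from hypothesis $1$ to hypothesis $2$. By the chain rule, the transcripts have divergence at most $32N\delta^2$. Pinsker's inequality gives $N=\Omega(\delta^{-2})=\Omega(M^2\eps^{-2})$.
\end{proof}

\end{document}
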